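# Empirical Likelihood Estimation with Many Bounded, Possibly Weak, Estimating Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomization supplies a valid estimating equation for every function of the baseline covariates, and empirical likelihood (EL) is a standard way to combine such equations. In this paper, we determine how many equations the ordinary maximum EL estimator can use. Let $n$ be the sample size, $m$ the number of equations, and $\mu^2$ the concentration parameter, which is of order $n$ under strong identification. We consider a parameter of fixed dimension and smooth, well-conditioned, globally identifying estimating functions of norm $O(\sqrt m)$. We prove that the global EL estimator is asymptotically normal and centered at the truth if

$$
\mu^2/\sqrt m\to\infty\qquad\text{and}\qquad m^4=o\{n^2(\mu^2+m)\}.
$$

The equations may be nonlinear, and no symmetry, sparsity or bias correction is used. The second condition allows $m=o(n^{2/3})$ under weak identification and $m=o(n^{3/4})$ under strong identification. An explicit model shows that the conclusion fails at the boundary of either condition. We also obtain chi-squared limits for EL tests, and we apply the results to randomized trials with noncompliance or missing outcomes.

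## 1 Introduction

In randomized clinical trials (RCTs), treatment assignment is independent of the baseline covariates. This fact can be written as a large family of estimating equations, which the EL method of Owen [1] and Qin and Lawless [2] combines efficiently when their number is fixed. Tan, Wen, Liang and Yan [3] used EL weights to estimate the average treatment effect (ATE), with and without missing outcomes. They observed that adding constraints can violate the convex hull condition and degrade the estimator. This raises the question of how many constraints EL can support.

The question is hardest when the unknown parameter enters all the constraints. This happens when the coefficients of a missingness model are estimated jointly with the ATE. It also happens when interactions of assignment with covariates serve as instruments for the treatment received. In the latter case the equations are often weak as well as numerous.

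There is a large literature on many estimating equations. For fixed $m$, Newey and Smith [4] showed that the order-$1/n$ bias of EL lacks the terms that grow with $m$ for its competitors. Limit theorems for the estimator have not reflected this advantage. Those of Donald, Imbens and Newey [5] and Chang, Chen and Chen [6] require $m=o(n^{1/2})$ or less. Newey and Windmeijer [7] found the limit distribution under many weak equations, including an additional variance term, assuming $m^3/n\to0$ and $m=O(\mu^2)$. The EL ratio and its multiplier at a fixed parameter value have also been studied in growing dimension [8, 9].

Larger dimensions have been reached by other estimators in more structured problems. Examples are debiased regression adjustment in RCTs [10, 11, 12], jackknife methods for linear instrumental variables [13, 14], and EL methods that exploit sparsity [15]. The condition $\mu^2/\sqrt m\to\infty$ is familiar from linear instrumental variables [14, 16].

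In this article, we show that the unmodified EL estimator has the limit found in [7] throughout the region stated in the abstract. If $\mu^2\asymp n^a$, the region is as follows.

| Identification strength | Admissible number of equations |
|---|---|
| $0<a\le1/3$ | $m=o(n^{2a})$ |
| $1/3\le a\le2/3$ | $m=o(n^{2/3})$ |
| $2/3\le a\le1$ | $m=o(n^{1/2+a/4})$ |

In no row can $o$ be replaced by $O$. To our knowledge, this is the first sharp growth condition for the EL estimator in general nonlinear models. Our regularity conditions are stated in Section 2.1. They include an $O(\sqrt m)$ bound on the norm of the estimating function, whereas [5, 6, 7] allow unbounded functions under moment conditions.

The gradient of the EL criterion is the product of two estimated $m$-vectors, the Lagrange multiplier and a weighted derivative. We show that when an observation is deleted, the changes in these two vectors come from orthogonal subspaces. Hence their product is almost a reverse martingale in the sample size. We apply this fact at every parameter value to a centered version of the equations, and restore the centering by convexity. The cancellation is a dimension-explicit counterpart of the one in [4]. Leave-one-out analysis [17] and the reverse martingale property of U-statistics [18] are established tools.

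In Section 2, we state the main results. Section 3 gives the properties of the EL optimization problem on which they rest. Section 4 treats two problems in RCTs, and Section 5 concludes. All proofs are in the supplementary material that follows.

## 2 Proposed Methodology

### 2.1 The estimator and the regularity conditions

Let $Z_1,\ldots,Z_n$ be independent and identically distributed (i.i.d.), and let $g(Z,\theta)\in\mathbb R^m$ satisfy $Eg(Z,\theta_0)=0$. The law of $Z$, the function $g$ and the dimension $m$ may depend on $n$. The parameter set $\Theta$ is a fixed closed ball in $\mathbb R^d$, and $\theta_0$ is a fixed interior point. Write $g_i(\theta)=g(Z_i,\theta)$ and

$$
\ell(\theta)=\inf\Big\{-\sum_{i=1}^n\log(np_i):\ p_i>0,\ \sum_ip_i=1,\ \sum_ip_ig_i(\theta)=0\Big\},
\tag{1}
$$

with $\inf\emptyset=\infty$. The EL estimator $\hat\theta$ is any global minimizer of $\ell$ over $\Theta$.

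Norms are Euclidean for vectors and operator norms for matrices. Define

$$
\gamma(\theta)=Eg(Z,\theta),\qquad \Gamma(\theta)=\partial\gamma(\theta)/\partial\theta^\top,\qquad \Sigma(\theta)=\operatorname{var}g(Z,\theta),
$$

$$
G=\Gamma(\theta_0),\qquad \Omega=\Sigma(\theta_0),\qquad H=nG^\top\Omega^{-1}G,\qquad \mu^2=\lambda_{\min}(H).
$$

We use two conditions, with a constant $K\ge1$ that does not depend on $n$.

**(C1)** The function $g(z,\cdot)$ has $d+2$ continuous derivatives. For all $z$, all $\theta\in\Theta$ and all multi-indices with $0\le|\alpha|\le d+2$,

$$
\|\partial^\alpha g(z,\theta)\|^2\le Km,\qquad E\{\partial^\alpha g(Z,\theta)\}^{\otimes2}\preceq KI,\qquad \Sigma(\theta)\succeq K^{-1}I.
$$

**(C2)** The matrix $H$ is nonsingular. For all $\theta\in\Theta$, $v\in\mathbb R^d$ and $0\le|\alpha|\le d+1$,

$$
n\|\gamma(\theta)\|^2\ge K^{-1}(\theta-\theta_0)^\top H(\theta-\theta_0),\qquad n\|\partial^\alpha\Gamma(\theta)v\|^2\le Kv^\top Hv.
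$$

Condition (C1) implies $\mu^2=O(n)$. It does not require bounded third or fourth moments of linear combinations of $g$, so it accommodates local bases such as site indicators. Condition (C2) lets different components of $\theta$ be identified with different strengths. If $g$ is affine in $\theta$ and $H$ is nonsingular, then (C2) follows from (C1).

### 2.2 Asymptotic distribution

Let $g^c=g-\gamma$. For $a=1,\ldots,d$, define the residual derivative

$$
U_a(Z,\theta)=\partial_ag^c-\operatorname{cov}(\partial_ag,g)\,\Sigma(\theta)^{-1}g^c,
$$

and put

$$
\zeta_a(\theta)=\frac1{n-1}\sum_{i\ne j}g_i^c(\theta)^\top\Sigma(\theta)^{-1}U_a(Z_j,\theta),\qquad
s_n=G^\top\Omega^{-1}\sum_ig_i(\theta_0)+\zeta(\theta_0).
$$

Let $\Lambda_{ab}=E(U_a^\top\Omega^{-1}U_b)$, evaluated at $\theta_0$. Then $s_n$ has mean zero and variance $H+n\Lambda/(n-1)$, and $\|\Lambda\|=O(m)$. Finally, set

$$
r_n=1+\frac{\sqrt m}{\mu},\qquad \rho_n=\frac{m^2}{n(\mu+\sqrt m)}.
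$$

**Theorem 1.** *Suppose that (C1) and (C2) hold, $\mu^2/\sqrt m\to\infty$ and $\rho_n\to0$. Then $\ell(\hat\theta)<\infty$ with probability tending to one, $\hat\theta$ is consistent, and*

$$
H^{1/2}(\hat\theta-\theta_0)=-H^{-1/2}s_n+o_P(r_n).
$$

*If also $r_n^{-2}(I+H^{-1/2}\Lambda H^{-1/2})\to\Sigma_\infty$, then $r_n^{-1}H^{1/2}(\hat\theta-\theta_0)\to N(0,\Sigma_\infty)$ in distribution.*

The variance is the one obtained in [7]. When $m=o(\mu^2)$, the term $\Lambda$ is negligible, and the classical conclusions of [2] hold.

**Theorem 2.** *Suppose that (C1) and (C2) hold, $m=o(\mu^2)$ and $m^2=o(n\mu)$. Then $H^{1/2}(\hat\theta-\theta_0)\to N(0,I)$ in distribution. If $\Theta_0$ is the intersection of $\Theta$ with an affine subspace of codimension $q$ through $\theta_0$, then*

$$
2\Big\{\min_{\Theta_0}\ell-\min_\Theta\ell\Big\}\to\chi^2_q
$$

*in distribution. For $\mu^2\asymp n$, the growth conditions reduce to $m=o(n^{3/4})$.*

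Under weak identification one can use the score statistic of Kleibergen [19], in the EL form studied by Guggenberger and Smith [20]. Let $\hat p_i=n^{-1}\{1+\hat\lambda^\top g_i(\theta_0)\}^{-1}$ be the optimal weights in (1) at $\theta_0$, and define

$$
\hat G=\sum_i\hat p_i\frac{\partial g_i(\theta_0)}{\partial\theta^\top},\quad
\hat\Omega=\frac1n\sum_ig_i(\theta_0)^{\otimes2},\quad
\hat s=n\hat G^\top\hat\lambda,\quad
\hat J=n\hat G^\top\hat\Omega^{-1}\hat G.
$$

**Theorem 3.** *Suppose that (C1) holds and that $j_n=\lambda_{\min}(H+\Lambda)$ satisfies $j_n\to\infty$, $m=O(j_n)$ and $m^4=o(n^2j_n)$. Then $\hat s^\top\hat J^{-1}\hat s\to\chi^2_d$ in distribution.*

Theorem 3 does not use (C2), and it allows $H=0$.

### 2.3 Sharpness of the growth conditions

Let $X$, $W$ and $Y$ be independent and uniform on $\{1,\ldots,m\}$, $\{0,1\}$ and $\{1,2\}$, respectively. Let $e_1,\ldots,e_m$ be the coordinate vectors. For any $0<\mu^2\le n$, take $\Theta=[-1/2,1/2]$, $\theta_0=0$ and

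$$
g(Z,\theta)=\sqrt m\,(2W-1)(Y+\theta)\,e_X+\theta\mu\sqrt{5/(2n)}\;e_1.
\tag{2}
$$

This model satisfies (C1) and (C2) with an absolute constant $K$. It has $H=\mu^2$ and $\Lambda=m/25$.

**Theorem 4.** *Consider model (2).*

*(i) If $\mu^2/\sqrt m\to\infty$ and $\rho_n\to\rho\in(0,\infty)$, then*

$$
\frac{\mu\hat\theta}{r_n}=-\frac{s_n}{\mu r_n}+\frac{12}{125}\rho+o_P(1).
$$

*Thus $\hat\theta$ has an asymptotic bias of the same order as its standard deviation.*

*(ii) If $m\to\infty$, $m=o(n^{2/3})$ and $\mu^2=O(\sqrt m)$, then $\hat\theta$ is inconsistent.*

The bias in (i) arises because the Bartlett correction [21] of the EL ratio depends on $\theta$.

## 3 Optimization Details

For $x_1,\ldots,x_k\in\mathbb R^m$, the *multiplier* $\lambda$ is the unique maximizer of $\sum_i\log(1+\lambda^\top x_i)$. It exists exactly when zero is interior to the convex hull of the $x_i$. Write $b_i=1+\lambda^\top x_i$. Then

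$$
\sum_ix_i/b_i=0,\qquad \sum_i1/b_i=k,
$$

the EL weights are $1/(kb_i)$, and the value of the EL problem is $\sum_i\log b_i$ [1].

Given further vectors $u_1,\ldots,u_k\in\mathbb R^m$, define

$$
\hat u=\frac1k\sum_i\frac{u_i}{b_i},\qquad V=\frac1{k(k-1)}\sum_{i\ne j}x_i^\top u_j,
$$

$$
R_1(v)=v^\top(\lambda-\bar x),\qquad R_2=\lambda^\top\hat u-V.
$$

Bars denote unweighted means. Let $\mathbf X$ and $\mathbf U$ be the matrices with rows $x_i^\top$ and $u_i^\top$. Constants $c,C>0$ may change from line to line and never depend on the sample size or on $m$.

### 3.1 Deleting an observation

A superscript $(j)$ means that a statistic is recomputed without observation $j$. The following result is deterministic.

**Lemma 1.** *Let $\kappa=m/k$ and $\sqrt\kappa\le\eta\le c$, where $c=c(K)$ is small enough. Suppose that $\lambda$ exists, that $\|x_i\|^2,\|u_i\|^2\le Km$, that $\|\mathbf U\|^2\le2Kk$, and that*

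$$
\max\Big\{\max_i|\lambda^\top x_i|,\ \|\mathbf X^\top\mathbf X/k-I\|,\ \|\mathbf U^\top\mathbf X/k\|,\ \|\bar x\|,\ \|\bar u\|\Big\}\le\eta.
$$

*Then $\|\lambda-\bar x\|+\|\hat u-\bar u\|\le C\eta^2$, and every $\lambda^{(j)}$ exists. For $\|v\|\le1$ and $a=1,2$,*

$$
\Big|\sum_j(R_a^{(j)}-R_a)\Big|\le C\kappa^2,\qquad
\sum_j(R_a^{(j)}-R_a)^2\le C\eta^{2a}/k.
\tag{3}
$$

### 3.2 Convex hull constraint and expansion of the multiplier

Iterating Lemma 1 proves the convex hull condition and the expansions that we need. From now on, $L=\log n$.

**Theorem 5.** *Let $(x_i,u_i)$, $i\le n$, be i.i.d. with mean zero and*

$$
Exx^\top=I,\quad Eux^\top=0,\quad Euu^\top\preceq KI,\quad \|x\|^2,\|u\|^2\le Km.
$$

*Suppose $m\le Kn^{3/4}$, and put $\kappa=m/n$. Fix $c_0>0$ and a nonrandom $v$ with $\|v\|\le1$. For $n\ge n_0(K,c_0)$, with probability at least $1-n^{-c_0}$, the multiplier exists, the hypotheses of Lemma 1 hold with $k=n$ and $\eta=C\sqrt{\kappa L}$, and*

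$$
|R_1(v)|\le C\big(\kappa^2+L^2\sqrt{\kappa/n}\big),\qquad
|R_2|\le C\big(\kappa^2+L^2\kappa/\sqrt n\big).
\tag{4}
$$

*Here $C$ depends only on $K$ and $c_0$.*

At $\theta\ne\theta_0$ the estimating function has nonzero mean, and the convex hull condition may fail. The next lemma covers both possibilities. Let $\Phi(t)$ be the value of problem (1) for the vectors $x_i+t$, $i\le n$.

**Lemma 2.** *Under the hypotheses of Lemma 1 with $k=n$, let $\Psi(t)=\Phi(t)-\Phi(0)-n\lambda^\top t$. Then*

$$
\Psi(t)=\tfrac n2\|t\|^2\{1+O(\eta+\sqrt m\|t\|)\}\quad\text{if }\sqrt m\|t\|\le c,
$$

*and $\Psi(t)\ge cn\min(\|t\|^2,\|t\|/\sqrt m)$ for every $t\in\mathbb R^m$.*

## 4 Applications to Randomized Clinical Trials

Let $W\in\{0,1\}$ be the assignment, independent of the covariates $X$, with fixed $\delta=P(W=1)\in(0,1)$. Let $f(X)$ be a vector of $p$ covariate functions such that

$$
Ef(X)^{\otimes2}=I,\qquad \|f(X)\|^2\le Kp.
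$$

### 4.1 RCTs with noncompliance

Let $D$ be the treatment received and $Y$ the outcome, both uniformly bounded. The linear structural mean model [22] assumes that $E(Y-\theta_0D\mid W,X)$ does not depend on $W$. It gives the $m=p$ equations

$$
g(Z,\theta)=(W-\delta)(Y-\theta D)f(X).
$$

Suppose that $\operatorname{var}\{(W-\delta)(Y-\theta D)\mid X\}$ is bounded away from zero, uniformly over $\Theta$. Conditioning on $X$ verifies (C1). Since $g$ is affine, (C2) holds whenever $\mu>0$, and

$$
\mu^2\asymp n\big\|E\big[f(X)\{E(D\mid W=1,X)-E(D\mid W=0,X)\}\big]\big\|^2.
$$

Theorem 1 therefore applies to any $p=o(n^{2/3})$ instruments with $\mu^2/\sqrt p\to\infty$. It permits heteroskedastic and skewed outcomes.

### 4.2 RCTs with missing outcomes

Let $R$ indicate that $Y$ is observed, and assume missingness at random. Suppose that $P(R=1\mid X,W=w)$ follows a logistic model $\pi_w(X;\alpha_w)$ in a fixed bounded vector $z(X)$, with $Ezz^\top$ nonsingular. Let $\nu_w$ be the mean outcome in arm $w$. Put

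$$
\omega_1=\frac{WR}{\delta\pi_1(X;\alpha_1)},\qquad
\omega_0=\frac{(1-W)R}{(1-\delta)\pi_0(X;\alpha_0)}.
$$

In the spirit of Qin, Zhang and Leung [23], estimate $\theta=(\nu_1,\nu_0,\alpha_1,\alpha_0)$ jointly from

$$
g=\big(\omega_1Y-\nu_1,\ \omega_0Y-\nu_0,\ (\omega_1-1)f^\top,\ (\omega_0-1)f^\top\big)^\top.
$$

Write $\eta_w(X)=E(Y\mid X,W=w)$. The efficient influence function for the ATE given by Tan et al. [3] is

$$
\varphi=\omega_1(Y-\eta_1)-\omega_0(Y-\eta_0)+\eta_1-\eta_0-(\nu_1-\nu_0),
$$

evaluated at the true parameter.

**Corollary 1.** *In this setting, let the law of the data be fixed, let $Y$ be bounded, and let $\operatorname{var}(Y\mid X,W)$ be bounded away from zero. Suppose that the span of $f$ contains the components of $z$, and that its $L^2$ distances from $\eta_0$ and $\eta_1$ tend to zero. If $p=o(n^{3/4})$, then $\hat\nu_1-\hat\nu_0$ is asymptotically linear with influence function $\varphi$. The profile EL ratio statistic at the true ATE converges in distribution to $\chi^2_1$.*

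## 5 Conclusion

Under (C1) and (C2), the ordinary EL estimator has its centered normal limit when $\mu^2/\sqrt m\to\infty$ and $m^4=o\{n^2(\mu^2+m)\}$. Both conditions are sharp over this class of models, although particular models may allow more equations. The results assume that all the equations are valid. They do not cover unbounded estimating functions, parameters of growing dimension, or multiple robustness under misspecification.

## Supplementary Material

We use three standard results.

- **Freedman's inequality** [24]. A martingale starting at zero, with increments bounded by $B$ and total conditional variance at most $\sigma^2$, exceeds $t$ in absolute value with probability at most $2\exp\{-t^2/(2\sigma^2+2Bt/3)\}$.
- **Matrix Bernstein inequality** [25]. The same bound, multiplied by the dimension, holds for the norm of a sum of independent centered symmetric matrices $A_i$ with $\|A_i\|\le B$ and $\|\sum_iEA_i^2\|\le\sigma^2$.
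- **Martingale central limit theorem** [26]. A sum of martingale differences converges in distribution to $N(0,\sigma^2)$ if the sum of their conditional variances tends in probability to the constant $\sigma^2$ and the sum of their fourth moments tends to zero.

### S1 A stability lemma

**Lemma S1.** *Let $\|z_i\|\le B$ for $i\le k$, let $M=k^{-1}\sum_iz_iz_i^\top\succeq I/2$, and let $B\|\bar z\|\le1/16$. Then the multiplier of the $z_i$ exists and has norm at most $8\|\bar z\|$. Moreover,*

$$
\max_\nu\sum_i\log(1+\nu^\top z_i)=\tfrac k2\,\bar z^\top M^{-1}\bar z\,\{1+O(B\|\bar z\|)\}.
$$

*Proof.* The case $\bar z=0$ is immediate. Otherwise, on the ball $\|\nu\|\le8\|\bar z\|$ we have $|\nu^\top z_i|\le1/2$. Since $\log(1+s)\le s-s^2/4$ for $|s|\le1/2$, the objective is nonpositive on the boundary of the ball. It is strictly concave and vanishes at zero, so its maximizer lies in the ball.

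The last assertion follows from $|\log(1+s)-s+s^2/2|\le\frac23|s|^3$ for $|s|\le1/2$, because the ball contains $M^{-1}\bar z$. ∎

We apply this lemma after recentering. If all $1+\lambda_0^\top x_i$ are positive and $z_i=x_i/(1+\lambda_0^\top x_i)$, then

$$
\sum_i\log\{1+(\lambda_0+\nu)^\top x_i\}=\sum_i\log(1+\lambda_0^\top x_i)+\sum_i\log(1+\nu^\top z_i).
\tag{5}
$$

### S2 Proof of Lemma 1

The hypotheses give $\|\lambda\|\le C\eta$. Write

$$
1/b_i=1-\lambda^\top x_i+(\lambda^\top x_i)^2/b_i.
$$

The last terms form a vector of norm at most $C\eta^2\sqrt k$. Substitution into $\sum_ix_i/b_i=0$ and into the definition of $\hat u$ gives $\|\lambda-\bar x\|+\|\hat u-\bar u\|\le C\eta^2$.

**Step 1: exact identities.** Let $\tilde{\mathbf X}$ and $\tilde{\mathbf U}$ have rows $x_i^\top/b_i$ and $u_i^\top/b_i$. Put

$$
\tilde{\mathbf X}^+=(\tilde{\mathbf X}^\top\tilde{\mathbf X})^{-1}\tilde{\mathbf X}^\top,\qquad P=\tilde{\mathbf X}\tilde{\mathbf X}^+,\qquad Q=I-P.
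$$

Then $\|\tilde{\mathbf X}^+\|\le C/\sqrt k$ and $|P_{ij}|\le C\kappa$. The equation for $\lambda$ says that $\tilde{\mathbf X}^\top\mathbf 1=0$. Hence $\tilde{\mathbf X}^+\mathbf 1=0$ and $Q\mathbf 1=\mathbf 1$.

The vectors $x_i/b_i$, $i\ne j$, have mean $-x_j/\{(k-1)b_j\}$ and second moment matrix at least $I/2$. By Lemma S1 and (5), $\lambda^{(j)}$ exists and

$$
\|\lambda^{(j)}-\lambda\|\le C\sqrt m/k.
\tag{6}
$$

Define three $k\times k$ matrices by

$$
B_{ij}=\frac{x_i^\top(\lambda^{(j)}-\lambda)}{b_i},\qquad
1+A_{ij}=\frac{1\{i\ne j\}}{1+B_{ij}},\qquad S_{ij}=A_{ij}B_{ij}.
$$

By construction, $A+B=-(I+S)$ and $PB=B$. The equation for $\lambda^{(j)}$ is $\tilde{\mathbf X}^\top(\mathbf 1+A_{\cdot j})=0$, so $PA=0$. Therefore

$$
B=-P(I+S),\qquad A=-Q(I+S).
\tag{7}
$$

**Step 2: bounds on $S$.** We have $S_{jj}=-B_{jj}$, and $S_{ij}=-B_{ij}^2/(1+B_{ij})$ for $i\ne j$. By (6), $|B_{ij}|\le C\kappa$ and $\sum_iB_{ij}^2\le C\kappa$. So the absolute column sums of $S$ are at most $C\kappa$.

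Let $\beta=\max_i\sum_jB_{ij}^2$. The absolute row sums of $S$ are at most $C(\kappa+\beta)$, and Schur's test gives $\|S\|^2\le C\kappa(\kappa+\beta)$. By (7),

$$
\beta\le\max_iP_{ii}\,(1+\|S\|)^2\le C\kappa+C\kappa^2\beta.
$$

Since $\kappa$ is small, $\beta\le C\kappa$, and hence $\|S\|\le C\kappa$.

Now let $w=S\mathbf 1$. The formulas for $S_{ij}$ give

$$
w_i=-B_{ii}-(BB^\top)_{ii}+O(\kappa^2).
$$

The bounds on the entries of $P$ and the column sums of $S$ give $B_{ii}=-P_{ii}+O(\kappa^2)$. Also $BB^\top=P+P(S+S^\top+SS^\top)P$, so $(BB^\top)_{ii}=P_{ii}+O(\kappa^2)$. The two leverage terms cancel, and

$$
\|w\|\le C\kappa^2\sqrt k.
\tag{8}
$$

**Step 3: sums of the changes.** Let $\mathcal L$ and $\mathcal U$ be the $m\times k$ matrices with columns $\lambda^{(j)}-\lambda$ and $\hat u^{(j)}-\hat u$. Since $\hat u^{(j)}=\tilde{\mathbf U}^\top(\mathbf 1+A_{\cdot j})/(k-1)$, identity (7) gives

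$$
\mathcal L=-\tilde{\mathbf X}^+(I+S),\qquad
\mathcal U=-\frac1{k-1}\tilde{\mathbf U}^\top\Big\{Q(I+S)-\frac{\mathbf 1\mathbf 1^\top}{k}\Big\}.
\tag{9}
$$

Thus $\mathcal L\mathbf 1=-\tilde{\mathbf X}^+w$ and $\mathcal U\mathbf 1=-\tilde{\mathbf U}^\top Qw/(k-1)$. Both have norm at most $C\kappa^2$ by (8).

Because $\tilde{\mathbf X}^+Q=0$, the leading term of the cross product vanishes:

$$
\mathcal L\,\mathcal U^\top=\frac1{k-1}\tilde{\mathbf X}^+\Big\{(S+S^\top+SS^\top)Q-\frac{w\mathbf 1^\top}{k}\Big\}\tilde{\mathbf U}.
$$

This $m\times m$ matrix has norm at most $C\kappa/k$, so its trace is $O(\kappa^2)$.

The changes in $\bar x$ and in $V$ sum to zero over $j$. The changes in $\lambda^\top\hat u$ sum to

$$
\hat u^\top\mathcal L\mathbf 1+\lambda^\top\mathcal U\mathbf 1+\operatorname{tr}(\mathcal L\,\mathcal U^\top).
$$

This proves the first bound in (3) for both values of $a$.

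**Step 4: sums of squared changes.** We have $\|\tilde{\mathbf X}-\mathbf X\|+\|\tilde{\mathbf U}-\mathbf U\|\le C\eta\sqrt k$. Hence $\|\tilde{\mathbf U}^\top\tilde{\mathbf X}\|\le C\eta k$ and $\|\tilde{\mathbf U}^\top P\|\le C\eta\sqrt k$. Using also $\|\hat u\|\le C\eta$, we obtain from (9)

$$
\|\mathcal L+\mathbf X^\top/k\|+\|\mathcal U+\mathbf U^\top/k\|\le C\eta/\sqrt k.
\tag{10}
$$

Since $\bar x^{(j)}-\bar x=-(x_j-\bar x)/(k-1)$, the second bound in (3) follows for $a=1$.

The vector of changes in $\lambda^\top\hat u$ is $\mathcal L^\top\hat u+\mathcal U^\top\lambda+\operatorname{diag}(\mathcal L^\top\mathcal U)$. By (6), its last term has norm at most

$$
C(\sqrt m/k)\|\mathcal U\|_F\le C\kappa/\sqrt k.
$$

By (10), the whole vector is therefore within $C\eta^2/\sqrt k$ of $-(\mathbf X\bar u+\mathbf U\bar x)/k$.

The same is true of the vector of changes in $V$. Indeed, $|V|\le C\eta^2$, $|x_j^\top u_j|\le Km$, and

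$$
V^{(j)}-V=\frac{2V}{k-2}-\frac{kx_j^\top\bar u+ku_j^\top\bar x-2x_j^\top u_j}{(k-1)(k-2)}.
$$

Subtracting the two vectors proves the second bound for $a=2$. ∎

### S3 Proof of Theorem 5

Extend the sample to $N=n^5$ observations. A subscript $k$ refers to the first $k$ of them. For $n\le k\le N$, put $\kappa_k=m/k$ and $\eta_k=C_0\sqrt{\kappa_kL}$.

Let $\mathcal E$ be the event that, for all these $k$, $\|\mathbf U_k\|^2\le2Kk$ and

$$
\max\Big\{\|\mathbf X_k^\top\mathbf X_k/k-I\|,\ \|\mathbf U_k^\top\mathbf X_k/k\|,\ \|\bar x_k\|,\ \|\bar u_k\|,\ \max_{i\le N}|x_i^\top\bar x_k|\Big\}\le\eta_k/2.
$$

For $C_0$ large, $P(\mathcal E^c)\le n^{-c_0}/2$. All bounds but the last follow from matrix Bernstein applied to the outer products of $(1,x_i^\top,u_i^\top)^\top$. For the last, condition on $x_i$ and use scalar Bernstein. The variables $x_i^\top x_j$, $j\ne i$, have variance and absolute value at most $Km$, and the term $j=i$ contributes at most $K\kappa_k$.

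**Step 1: a reverse martingale.** Let $\mathcal F_k$ be generated by the unordered collection of the first $k$ observations, together with observations $k+1,\ldots,N$. These fields increase as $k$ decreases. Given $\mathcal F_k$, passing from $k$ to $k-1$ deletes a uniformly chosen observation.

We follow $R_2$, $R_1(v)$, and $R_1(x/\sqrt{Km})$ for each of the $N$ sample vectors $x$. List these vectors in lexicographic order, so that they are $\mathcal F_N$-measurable.

Call $k$ *good* if the hypotheses of Lemma 1 hold with $\eta=\eta_k$. Let $I_k$ indicate that all of $k,\ldots,N$ are good; it is $\mathcal F_k$-measurable. For any one of the statistics, put $\Delta_k=R_{a,k-1}-R_{a,k}$ if $I_k=1$, and $\Delta_k=0$ otherwise. By Lemma 1, $\Delta_k$ is well defined and

$$
|E(\Delta_k\mid\mathcal F_k)|\le\frac{C\kappa_k^2}{k},\qquad
|\Delta_k|\le\frac{C\eta_k^a}{\sqrt k},\qquad
E(\Delta_k^2\mid\mathcal F_k)\le\frac{C\eta_k^{2a}}{k^2}.
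$$

Apply Freedman's inequality and a union bound. With probability at least $1-n^{-c_0}/2$, for all the statistics and all $n\le l<N$,

$$
\Big|\sum_{k=l+1}^N\Delta_k\Big|\le C\big(\kappa_l^2+L\eta_l^a/\sqrt l\big).
\tag{11}
$$

We work on the intersection of this event with $\mathcal E$.

**Step 2: $N$ is good.** By Lemma S1, $\lambda_N$ exists and $\max_i|\lambda_N^\top x_i|\le C\sqrt m\,\eta_N$. Apply Lemma 1 with this larger value of $\eta$. It shows that $\|\lambda_N-\bar x_N\|$ and all the $|R_{a,N}|$ are at most $Cm^2L/N$. Since $m^{5/2}L/N=o(\eta_N)$, we get $\max_i|\lambda_N^\top x_i|\le\eta_N$.

**Step 3: downward induction.** Suppose $I_{l+1}=1$. Then $\lambda_l$ exists, and the sum in (11) equals $R_{a,l}-R_{a,N}$. For every $i$,

$$
|\lambda_l^\top x_i|\le\frac{\eta_l}2+C\sqrt m\Big(\frac{m^2L}N+\kappa_l^2+\frac{L\eta_l}{\sqrt l}\Big).
$$

Here $\sqrt m\,\kappa_l^2=\sqrt{\kappa_l}\,m^2/l^{3/2}\le K^2\sqrt{\kappa_l}$, and $L\sqrt{\kappa_l}\to0$. So the second term is $o(\eta_l)$ uniformly in $l$, and $l$ is good.

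Thus $I_n=1$. Taking $l=n$ in (11) gives (4). ∎

### S4 Proof of Lemma 2

Let $\sqrt m\|t\|\le c$, and put $\lambda_0=\lambda/(1-\lambda^\top t)$. Then $1+\lambda_0^\top(x_i+t)=b_i/(1-\lambda^\top t)$. By (5), after rescaling $\nu$,

$$
\Phi(t)=\Phi(0)-n\log(1-\lambda^\top t)+\max_\nu\sum_i\log(1+\nu^\top z_i),\qquad z_i=\frac{x_i+t}{b_i}.
$$

The $z_i$ have mean $t$, norm $O(\sqrt m)$, and second moment matrix $I+O(\eta+\|t\|)$. Lemma S1 and $|\lambda^\top t|\le C\eta\|t\|$ give the first assertion.

The function $\Phi$ is convex, because (1) minimizes a convex function subject to constraints that are linear in $(p,t)$ once $\sum_ip_i=1$. So $\Psi$ is convex, vanishes at zero, and is at least $n\|t\|^2/4$ for $\|t\|\le c/\sqrt m$. Convexity along rays gives the second assertion. ∎

### S5 A central limit theorem for $s_n$

**Lemma S2.** *Assume (C1) and $m=o(n)$. Let $y=y_n\in\mathbb R^d$ satisfy $\|y\|\to0$, $m\|y\|^2=O(1)$ and $y^\top(H+\Lambda)y\to\sigma^2<\infty$. Then $y^\top s_n\to N(0,\sigma^2)$ in distribution.*

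*Proof.* At $\theta_0$, put

$$
x=\Omega^{-1/2}g,\qquad u=\Omega^{-1/2}\sum_ay_aU_a,\qquad v=\Omega^{-1/2}Gy,\qquad \Sigma_u=Euu^\top.
$$

Then $n\|v\|^2=y^\top Hy$ and $\operatorname{tr}\Sigma_u=y^\top\Lambda y$. Also $\|\Sigma_u\|\le C\|y\|^2$ and $\|u\|^2\le Cm\|y\|^2$.

Let $x_{<i}$ and $u_{<i}$ be the sums over $j<i$, divided by $n-1$. Then $y^\top s_n=\sum_iD_i$, with martingale differences

$$
D_i=x_i^\top(v+u_{<i})+u_i^\top x_{<i}.
$$

Since $Eux^\top=0$, their total conditional variance is

$$
\sum_i\big\{\|v+u_{<i}\|^2+\|\Sigma_u^{1/2}x_{<i}\|^2\big\},
\tag{12}
$$

whose mean tends to $\sigma^2$. For $w=u$ or $w=\Sigma_u^{1/2}x$, and $k\le n$,

$$
\operatorname{var}\Big\|\sum_{j\le k}w_j\Big\|^2\le kE\|w\|^4+2k^2\operatorname{tr}\Sigma_u^2\le Cn^2m\|y\|^4.
\tag{13}
$$

Also $\operatorname{var}(v^\top u_{<i})\le C\|y\|^2/n^2$. So (12) has standard deviation $O(\sqrt m\|y\|^2+\|y\|)=o(1)$.

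Finally, $E(x^\top t)^4\le Cm\|t\|^4$ and $E(u^\top t)^4\le Cm\|y\|^4\|t\|^4$ for fixed $t$. We have $E\|v+u_{<i}\|^4\le C/n^2$ and $E\|x_{<i}\|^4\le Cm^2/n^2$. Hence $\sum_iED_i^4\le Cm/n\to0$. ∎

### S6 Proofs of Theorems 1 and 2

Since $\mu^2=O(n)$, the condition $\rho_n=O(1)$ implies $m=O(n^{3/4})$. Steps 1 and 2 use only this bound, (C1) and (C2). Put $\kappa=m/n$ and

$$
\Delta=\theta-\theta_0,\qquad h=H^{1/2}\Delta,\qquad T(\theta)=\int_0^1\Gamma(\theta_0+s\Delta)\,ds\;H^{-1/2}.
$$

Then $\gamma(\theta)=T(\theta)h$ and $\|\Delta\|\le\|h\|/\mu$. By (C2), the derivatives of $\sqrt n\,T$ of orders $0$ to $d+1$ are bounded.

**Step 1: uniformity in $\theta$.** For fixed $\theta$, apply Theorem 5, with a larger constant $K$, to

$$
x=\Sigma(\theta)^{-1/2}g^c(Z,\theta),\qquad u=\Sigma(\theta)^{-1/2}U_a(Z,\theta).
$$

Do this for each $a$, and with $v$ along each column of $\Sigma(\theta)^{-1/2}T(\theta)$. Taking $c_0=5d+1$, the conclusions hold simultaneously on a grid of mesh $n^{-5}$, with probability tending to one.

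The vectors $x_i$, $u_i$ and the columns of $\sqrt n\,\Sigma^{-1/2}T$ are $C\sqrt m$-Lipschitz in $\theta$. Apply Lemma S1 and (5), with $\lambda_0$ the multiplier at the nearest grid point. This shows that the multiplier $\lambda(\theta)$ exists for every $\theta$ and is within $Cmn^{-5}$ of $\lambda_0$. The quantities in Theorem 5 then change by $O(m^2n^{-5})=o(\kappa^2)$. So its conclusions hold uniformly on $\Theta$.

**Step 2: a global expansion.** Let $\ell^c(\theta)$ be the value of (1) for the centered vectors $g_i^c(\theta)$. Put $t(\theta)=\Sigma(\theta)^{-1/2}\gamma(\theta)$. Let $\Psi_\theta$ be the value at $t(\theta)$ of the function in Lemma 2. Then

$$
\ell(\theta)-\ell(\theta_0)=\{\ell^c(\theta)-\ell^c(\theta_0)\}+n\lambda(\theta)^\top t(\theta)+\Psi_\theta.
\tag{14}
$$

The implicit function theorem shows that $\ell^c$ is continuously differentiable. Differentiating its dual form and using $\sum_ig_i^c/b_i=0$ gives $\partial_a\ell^c=n\lambda^\top\hat u$. Define

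$$
\xi(\theta)=T(\theta)^\top\Sigma(\theta)^{-1}\sum_ig_i^c(\theta).
$$

By (4), uniformly on $\Theta$,

$$
\nabla\ell^c(\theta)=\zeta(\theta)+O_P\big(m^2/n+L^2\sqrt{\kappa m}\big),
\tag{15}
$$

$$
n\lambda(\theta)^\top t(\theta)=h^\top\xi(\theta)+\|h\|\,O_P\big(\sqrt n\,\kappa^2+L^2\sqrt\kappa\big).
\tag{16}
$$

By (C1) and the Cauchy–Schwarz inequality, the derivatives of $\Sigma^{-1}$ and of $\operatorname{cov}(\partial_ag,g)$ up to order $d+1$ are bounded. So each derivative of $\zeta_a$ up to that order is a finite sum of statistics

$$
\frac1{n-1}\sum_{i\ne j}f_1(Z_i)^\top f_2(Z_j),
$$

where $f_1,f_2$ are centered with covariance matrices bounded by $CI$. Each such statistic has second moment $O(m)$. Similarly, each derivative of $\xi$ up to order $d+1$ has second moment $O(1)$.

Apply the Sobolev inequality $\sup_\Theta|F|\le C\sum_{|\alpha|\le d}\|\partial^\alpha F\|_{L^2(\Theta)}$ to the first derivatives. It shows that $\zeta/\sqrt m$ and $\xi$ have Lipschitz constants $O_P(1)$.

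Note that $m^2/(n\mu)=r_n\rho_n$ and $\sqrt n\,\kappa^2\le Cr_n\rho_n$. Integrating (15) and using (14) and (16), we obtain, uniformly on $\Theta$,

$$
\ell(\theta)-\ell(\theta_0)=h^\top H^{-1/2}s_n+\Psi_\theta+r_n\|h\|\,O_P\big(\|\Delta\|+\rho_n+L^2\sqrt\kappa\big).
\tag{17}
$$

**Step 3: the rate of convergence.** Suppose that $\mu^2/\sqrt m\to\infty$ and $\rho_n=O(1)$. Then $r_n/\mu\to0$, and

$$
r_n^2\kappa\le2\kappa+\frac{2m^2}{n\mu^2}=2\kappa+\frac{2\rho_nr_n}{\mu}\to0.
\tag{18}
$$

By (C1) and (C2), $n\|t(\theta)\|^2\ge c\|h\|^2$. Also $H^{-1/2}s_n=O_P(r_n)$. Lemma 2 and (17) give

$$
\ell(\theta)-\ell(\theta_0)\ge\|h\|\big\{c\min(\|h\|,\kappa^{-1/2})-O_P(r_n)\big\}.
$$

Since $\ell(\hat\theta)\le\ell(\theta_0)<\infty$ with probability tending to one, (18) forces

$$
\hat h:=H^{1/2}(\hat\theta-\theta_0)=O_P(r_n).
$$

In particular, $\hat\theta$ is consistent.

**Step 4: the limit.** Fix $M$, and consider $\|h\|\le Mr_n$. On this set $\|\Delta\|\to0$, so the whole set corresponds to points of $\Theta$ for large $n$. By (18), $\sqrt m\|t(\theta)\|\to0$ there. Since $nT(\theta_0)^\top\Omega^{-1}T(\theta_0)=I$, we have $n\|t(\theta)\|^2=\|h\|^2\{1+O(\|\Delta\|)\}$. Lemma 2 gives

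$$
\Psi_\theta=\tfrac12\|h\|^2+o_P(r_n^2).
\tag{19}
$$

Now let $\rho_n\to0$, and put $h^*=-H^{-1/2}s_n$. Uniformly on this set, (17) becomes

$$
\ell(\theta)-\ell(\theta_0)=\tfrac12\|h-h^*\|^2-\tfrac12\|h^*\|^2+o_P(r_n^2).
\tag{20}
$$

Both $\hat h$ and $h^*$ are $O_P(r_n)$, so $\hat h=h^*+o_P(r_n)$. For a fixed unit vector $e$, the vector $y=H^{-1/2}e/r_n$ satisfies $\|y\|\le1/(\mu+\sqrt m)$. Lemma S2 and the Cramér–Wold device complete the proof of Theorem 1.

Under the assumptions of Theorem 2, Theorem 1 applies with $r_n\to1$, and $h^*\to N(0,I)$. Step 3 applies also to the minimizer over $\Theta_0$. By (20), the ratio statistic is, up to $o_P(1)$, the squared distance from $h^*$ to a nonrandom subspace of codimension $q$. It therefore converges to $\chi^2_q$. ∎

### S7 Proof of Theorem 3

Since $j_n=O(n+m)$, the assumptions imply $m=o(n^{3/4})$. Let $J=H+\Lambda$ and $y=J^{-1/2}e$, for a fixed unit vector $e$. Define $x,u,v$ as in the proof of Lemma S2. Then $\|y\|\le j_n^{-1/2}$, $\|v\|\le n^{-1/2}$ and $y^\top\hat s=n\lambda^\top(v+\hat u)$.

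Apply Theorem 5 with $u/\|y\|$ in place of $u$. It gives

$$
y^\top(\hat s-s_n)=O_P\big\{\sqrt n\,\kappa^2+L^2\sqrt\kappa+\|y\|(m^2/n+L^2\sqrt{\kappa m})\big\}=o_P(1).
$$

By Lemma S2, $J^{-1/2}\hat s\to N(0,I)$.

Next, $y^\top\hat Jy=n\|v+\hat u\|^2\{1+o_P(1)\}$. Lemma 1 gives $\sqrt n\|\hat u-\bar u\|=O_P(\|y\|\sqrt n\,\kappa L)=o_P(1)$. The variable $n\|v+\bar u\|^2$ has mean $y^\top Jy=1$. Its variance tends to zero, by (13) and $\operatorname{var}(nv^\top\bar u)\le C\|y\|^2$.

Hence $y^\top\hat Jy\to1$ in probability for every $e$. By polarization, $J^{-1/2}\hat JJ^{-1/2}\to I$ in probability, and the result follows. ∎

### S8 Proof of Theorem 4

**Part (i).** Step 3 of Section S6 and equation (19) apply, because $\rho_n=O(1)$. It remains to refine (15) and (16) on $|\theta|\le Mr_n/\mu=o(1)$. Put

$$
y_i(\theta)=\frac{(2W_i-1)(Y_i+\theta)}{\{E(Y+\theta)^2\}^{1/2}},\qquad k_4(\theta)=Ey_i(\theta)^4.
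$$

The variable $y_i(\theta)$ is symmetric with variance one, and

$$
k_4'(0)=\frac{4(EY^3\,EY^2-EY^4\,EY)}{(EY^2)^3}=-\frac{48}{125}.
$$

Here $x_i=\sqrt m\,y_ie_{X_i}$, so the dual problem for $\ell^c$ separates over the sites $s=1,\ldots,m$. Let $N_s$ be the size of site $s$, and let $\hat q_s$ be its empirical law of $(W,Y)$. Let $q$ be the uniform law on the four possible values. Then

$$
\ell^c(\theta)=\sum_sN_sF(\hat q_s,\theta),
$$

where $F$ is smooth near $\{q\}\times\Theta$ by the implicit function theorem.

Since $n/m\ge cn^{1/4}$, Bernstein's inequality shows that, with probability tending to one,

$$
\max_s|\kappa N_s-1|+\max_s\|\hat q_s-q\|\le C\sqrt{\kappa L}.
\tag{21}
$$

Within a site, let $M_j$ be the sample mean of $y_i^j$. Expanding the scalar dual problem in $\hat q_s-q$ gives

$$
F=\tfrac12M_1^2+F_*+O(\|\hat q_s-q\|^5),
$$

$$
F_*=-\tfrac12M_1^2(M_2-1)+\tfrac12M_1^2(M_2-1)^2+\tfrac13M_1^3M_3-\tfrac14k_4M_1^4.
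$$

By smoothness, the $\theta$-derivative of the remainder satisfies the same bound. Its contribution to $(\ell^c)'$ is $O_P\{n(\kappa L)^{5/2}\}=o_P(m^2/n)$.

*The cubic and quartic terms.* Condition on the site labels. Up to $O(N_s^{-3})$,

$$
EM_1^2(M_2-1)=EM_1^2(M_2-1)^2=\frac{k_4-1}{N_s^2},\qquad
EM_1^3M_3=\frac{3k_4}{N_s^2},\qquad EM_1^4=\frac3{N_s^2}.
$$

Thus $N_sEF_*=k_4(\theta)/(4N_s)+O(N_s^{-2})$, where the error is $N_s^{-2}$ times a smooth function of $\theta$.

The sum $\sum_sN_sF_*$ is a finite combination, with coefficients smooth in $\theta$, of sums of $N_s$ times a cubic or quartic monomial in $\hat q_s-q$. Each of these sums has conditional variance $O(\sum_sN_s^{-1})=o(m)$. So, uniformly in $\theta$,

$$
\partial_\theta\sum_sN_sF_*=\frac{m^2}{4n}k_4'(\theta)+o_P(m^2/n+\sqrt m).
$$

*The quadratic term.* The sum $\frac12\sum_sN_sM_1^2$ has conditional mean $m/2$ for every $\theta$. The same representation by monomials shows that its second derivative is $O_P(\sqrt m)$ uniformly. Its first derivative at zero, and $\zeta(0)$, are respectively

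$$
\sum_s\frac1{N_s}\sum_{i,j\in s}y_iy_j'\qquad\text{and}\qquad
\frac m{n-1}\sum_s\sum_{i\ne j\in s}y_iy_j',
$$

where $y_j'=\partial_\theta y_j(0)$. Since $Ey=Ey'=Eyy'=0$, their difference has conditional mean zero. By the bound on the $N_s$ in (21), its conditional variance is $o(m)$.

Combining these terms, uniformly on $|\theta|\le Mr_n/\mu$,

$$
(\ell^c)'(\theta)=\zeta(0)-\frac{12}{125}\frac{m^2}n+o_P(\mu+\sqrt m).
$$

*The linear term.* The vector $t(\theta)$ is a multiple of $e_1$. By (21), both $\sqrt m\,e_1^\top\lambda$ and $\sqrt m\,e_1^\top\bar x$ equal $M_1+O(\kappa L)$, where $M_1$ is computed in site 1. Hence $e_1^\top(\lambda-\bar x)=o_P(n^{-1/2})$ uniformly in $\theta$. The error in (16) is therefore $|h|\,o_P(1)$.

Substituting into (14) and using (19), we obtain, on $|h|\le Mr_n$,

$$
\ell(\theta)-\ell(0)=h\Big(\frac{s_n}\mu-\frac{12}{125}\rho_nr_n\Big)+\frac{h^2}2+o_P(r_n^2).
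$$

Completing the square proves (i).

**Part (ii).** Here $\rho_n\to0$, and $m\|t(\theta)\|^2=O(m\mu^2/n)\to0$ uniformly. Lemma 2 and (17) give, uniformly on $\Theta$,

$$
\frac{\ell(\theta)-\ell(0)}{\sqrt m}=\theta\,\frac{s_n}{\sqrt m}+\theta^2O_P(1)+o_P(1).
$$

By Lemma S2, $s_n/\sqrt m\to N(0,1/25)$.

If $\hat\theta\to0$ in probability, the minimum of the left side is $o_P(1)$. Now take $\theta=-\epsilon\operatorname{sign}(s_n)$ for a small fixed $\epsilon>0$. At this point the left side is below a negative constant with probability bounded away from zero. This is a contradiction. ∎

### S9 Proof of Corollary 1

**Condition (C1).** The upper bounds hold because $Y$, $\omega_w$ and the derivatives of $\omega_w$ are bounded.

For the lower bound, put $T_1=WR$ and $T_0=(1-W)R$. Given $X$, the three events $T_1=1$, $T_0=1$ and $R=0$ have probabilities bounded away from zero. The variables $T_w(Y-\eta_w)$ have conditional variances bounded away from zero. They are conditionally uncorrelated with each other and with $(T_1,T_0)$.

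Since $\eta_w$ is bounded, the conditional covariance matrix of $(T_1Y,T_0Y,T_1,T_0)$ is uniformly positive definite. Together with $Eff^\top=I$, this gives $\Sigma(\theta)\succeq cI$.

**Condition (C2).** Let a superscript $0$ mark true values, and put $s(X)=(\alpha_w-\alpha_w^0)^\top z(X)$. Then

$$
E\{(\omega_w-1)s\}=E\{(1-\pi_w^0)(e^{-s}-1)s\}\le-cEs^2.
$$

Since $s$ lies in the span of $f$, it follows that $\|E(\omega_w-1)f\|\ge c\|\alpha_w-\alpha_w^0\|$. Also

$$
|E\omega_wY-\nu_w|\ge|\nu_w-\nu_w^0|-C\|\alpha_w-\alpha_w^0\|.
$$

Hence $\|\gamma(\theta)\|\ge c\|\theta-\theta_0\|$. So all eigenvalues of $H$ are of order $n$, and (C2) holds. Theorem 2 gives the chi-squared limit.

**Efficiency.** Let $e=(1,-1,0,\ldots,0)^\top$, and evaluate everything at $\theta_0$. Since $\zeta(\theta_0)=o_P(\sqrt n)$, Theorem 1 shows that $\hat\nu_1-\hat\nu_0$ is asymptotically linear with influence function

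$$
\varphi_n=-e^\top(G^\top\Omega^{-1}G)^{-1}G^\top\Omega^{-1}g.
$$

Write $\varphi_n=a^\top g$. Then $a^\top G=-e^\top$, so the first two entries of $a$ are $1$ and $-1$. Therefore $\varphi_n-\varphi$ has the form $\sum_w(\omega_w-1)k_w(X)$, which is orthogonal to $\varphi$. This gives

$$
E(\varphi_n-\varphi)^2=E\varphi_n^2-E\varphi^2.
$$

Replace each $\eta_w$ in $\varphi$ by its projection on the span of $f$. The result has the form $\tilde a^\top g$. It converges to $\varphi$ in $L^2$, and differentiating its mean gives $\tilde a^\top G=-e^\top+o(1)$. Its orthogonal projection on the span of $G^\top\Omega^{-1}g$ is therefore $\varphi_n+o(1)$ in $L^2$.

Hence $E\varphi_n^2\le E\varphi^2+o(1)$, and $\varphi_n\to\varphi$ in $L^2$. ∎
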